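# The sharp dependence exponent for similarity and difference testing in multiple Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2017) tests first for differential and then for similar edges in several Gaussian graphical models on $p$ nodes. He proves that the false discovery proportion (FDP) of each step converges to its nominal level when the partial correlations are bounded by $\rho<1$ and each node has $O(p^\xi)$ non-negligible ones, with $\xi<\min\{(1-\rho)/(1+\rho),1/3\}$. We keep his other assumptions, which include a fixed number of graphs, polynomial dimension, accurate initial estimators and a diverging number of signals. We show that the convergence is then guaranteed if and only if $\xi<1-\rho^2$. With at least $p^\theta$ signals, the boundary is $1-\rho^2(1-\theta/2)$. Necessity comes from a block example. Sufficiency holds for every pattern of dependence, including cases where the normalized variance of the null tail count diverges. For general Gaussian vectors under the analogous condition, the method replaces Berman's exponent $(1-\rho)/(1+\rho)$ in the Poisson limit for exceedances by the sharp exponent $1-\rho$. One-sided FDP control at and beyond the boundary remains open.

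*Keywords and phrases:* Berman condition, false discovery proportion, Gaussian graphical model, phase transition, small-set expansion.

## 1. Introduction

A comparison of Gaussian graphical models (GGMs) on the same $p$ variables involves one test for each pair of nodes. The test statistics are dependent, and their dependence is determined by the graphs under study. Liu (2017) proposed two successive tests of Benjamini–Hochberg type. The first finds pairs whose partial correlations differ between graphs. The second finds nonzero edges among the remaining pairs. He showed that both FDPs converge to their nominal levels when the partial correlations are at most $\rho$ in absolute value, each node has $O(p^\xi)$ non-negligible ones, and
$$\xi<\min\{(1-\rho)/(1+\rho),\ 1/3\}.\tag{1.1}$$
We determine how far (1.1) can be relaxed.

The exponent $(1-\rho)/(1+\rho)$ comes from the bivariate tail estimate in Berman (1964). It recurs in multiple testing (Liu and Shao 2014, Cai and Liu 2016, Majumdar and Michailidis 2022) and in extreme value theory for general Gaussian arrays (Isaev et al. 2024). The closest improvement that we know is due to Heiny et al. (2026), who go beyond it for one explicit field, equicorrelated along rows and columns. Clarke and Hall (2009) and Delattre and Roquain (2011) study false discoveries in other specified models. The recent results of Dobriban (2026), Lei (2026) and Shang and Guo (2026) concern the expectation of the FDP under Gaussian dependence.

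Suppose that a step of the procedure has a diverging number of signals, and at least $p^\theta$ of them, where $0\le\theta<2$. Under Liu's other assumptions, we prove that the exact boundary for convergence of its FDP is
$$\xi^*(\rho,\theta)=1-\rho^2(1-\theta/2).$$
Liu's setting is $\theta=0$. For $\rho=1/2$, the admissible range grows from $\xi<1/3$ to $\xi<3/4$, and the conclusion is false at $\xi=3/4$.

The example uses the presence of several graphs. In a single graph, the edges that create dependence are themselves discoveries and lower the rejection threshold, a fact exploited in Liu (2013). Here common edges create dependence in the first step without being discovered in it, and differential edges do the same in the second.

The positive result cannot follow from a variance bound, since the normalized variance may diverge below $\xi^*$. We show instead that if exceedances cluster, they must already cluster inside a small product set of nodes. This step adapts the relation between eigenvalues and small-set expansion found by Arora, Barak and Steurer (2015). On such a set, the interpolation of Slepian (1962) reduces the problem to an equicorrelated field. The mechanism in the example is the freezing of the generalized random energy model (Derrida 1985).

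Section 2 recalls the procedure, Section 3 states the results, Section 4 discusses their scope and Section 5 contains the proofs. Throughout, $L=\log p$ and $q=p(p-1)/2$. The Euclidean norm is $|\cdot|$, and $\Phi,\varphi$ are the standard normal distribution function and density. The letters $c,C$ denote positive constants that may change.

## 2. Methodology

Fix $K\ge2$. We observe independent Gaussian samples of sizes $n_1,\dots,n_K$, with precision matrices $\Omega^{(k)}=(\Sigma^{(k)})^{-1}$. Put $n=\sum_kn_k$. Let $\rho_{e,k}$ be the partial correlation of the pair $e=\{i,j\}$ in graph $k$. The nulls of steps 1 and 2 are, respectively,
$$\mathcal A_0=\{e:\rho_{e,1}=\dots=\rho_{e,K}\},\qquad \mathcal H_0=\{e:\rho_{e,1}=\dots=\rho_{e,K}=0\}.$$
Write $\mathcal H_1$ for the complement of $\mathcal H_0$.

Let $T_e^{(k)}$ be the bias-corrected residual correlation in equation (2.3) of Liu (2017). It is computed from initial nodewise regressions, whose $\ell_1$ and prediction errors have uniform rates $a_{n1}$ and $a_{n2}$ in the sense of his (2.1)–(2.2). Put $\hat\rho_{e,k}=T_e^{(k)}I\{|T_e^{(k)}|\ge2\sqrt{L/n_k}\}$ and $\hat v_{e,k}=(1-\hat\rho_{e,k}^2)^2$. The two statistics are
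$$T_{e,1}=\Big\{\frac1{\lambda_1}\sum_{k<l}\frac{(T_e^{(k)}-T_e^{(l)})^2}{\hat v_{e,k}/n_k+\hat v_{e,l}/n_l}\Big\}^{1/2},\qquad T_{e,2}=\frac{|\sum_kn_kT_e^{(k)}|}{(\sum_kn_k\hat v_{e,k})^{1/2}}.$$
They are calibrated by the seminorms on $\mathbb R^K$ given by
$$\|z\|_{(1)}^2=\frac1{\lambda_1}\sum_{k<l}\frac{(z_k/\sqrt{n_k}-z_l/\sqrt{n_l})^2}{1/n_k+1/n_l},\qquad \|z\|_{(2)}=\Big|\sum_k\sqrt{n_k/n}\,z_k\Big|.$$
The constant $\lambda_1$ makes the maximum of $\|\cdot\|_{(1)}$ on the unit sphere equal to one. With $g\sim N(0,I_K)$ and $G_s(t)=\mathsf P(\|g\|_{(s)}\ge t)$, the p-values are $\mathsf p_{e,s}=G_s(T_{e,s})$.

Step 1 tests the set $\mathcal I_1$ of all pairs. Step 2 tests the set $\mathcal I_2$ of pairs not rejected in step 1. Let $D_s(x)$ count the $e\in\mathcal I_s$ with $\mathsf p_{e,s}\le x$, and let $V_s(x)$ count the nulls among them. For a fixed $\alpha_s\in(0,1)$, step $s$ rejects when $\mathsf p_{e,s}\le\hat x_s$, where
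$$\hat x_s=\sup\{x\in(0,1):|\mathcal I_s|x\le\alpha_sA_s(x)\max(1,D_s(x))\}.$$
Its false discovery proportion is $\mathrm{FDP}_s=V_s(\hat x_s)/\max(1,D_s(\hat x_s))$.

The correction $A_s$ is taken from Efron (2007). Let $\hat a_s$ be the fraction of tested p-values in $[1-\Phi(1),\Phi(1)]$, minus the length of this interval. With $z=\Phi^{-1}(1-x)$,
$$1\le A_s(x)^{-1}:=1+\frac{|\hat a_s|\,|z|\varphi(z)}{2\varphi(1)x}\le1+C|\hat a_s|\log(\mathrm e/x).\tag{2.1}$$

## 3. Theoretical results

All limits are taken as $n,p\to\infty$. The first three conditions are Liu's, with restriction (1.1) removed.

**(C1)** The diagonals of $\Sigma^{(k)}$ and $\Omega^{(k)}$ are bounded, and $|\rho_{e,k}|\le\rho$ for a constant $\rho\in(0,1)$. Also $n_k\asymp n$ and $p\le n^{r_0}$ for some $r_0>0$.

**(C2$_\xi$)** Put $\delta_p=L^{-3-\gamma}$ for some $\gamma>0$. Uniformly over nodes and graphs, each node has $O(p^\xi)$ partial correlations of absolute value at least $\delta_p$. Also $|\mathcal H_1|=o(p^2/L)$.

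**(C3)** $a_{n1}=o(L^{-1})$ and $a_{n2}=o((nL)^{-1/4})$. The stronger version **(C3′)** is $a_{n1}=o(L^{-3/2})$ and $a_{n2}=o((nL^2)^{-1/4})$.

Fix $\tau>\sqrt{4-2\theta}$. A *signal* of step 1 is a pair for which $T_{e,1}$, evaluated at the true partial correlations, is at least $\tau\sqrt L$. A signal of step 2 is a pair $e\in\mathcal A_0$ with $|\rho_{e,1}|\ge\tau\sqrt{L/n}$.

**(S$_\theta$)** The step under consideration has $m$ signals, where $m\to\infty$ and $m\ge p^\theta$.

For $\theta=0$ this is the signal condition of Liu's Theorems 3.1 and 3.2.

We use one result from his paper, the expansion (6.6), which does not involve (C2). Let $R^{(k)}$ be $\Omega^{(k)}$ rescaled to have unit diagonal. The standardized nodewise regression errors $\varepsilon^{(k)}_h$, $h\le n_k$, are independent $N(0,R^{(k)})$ vectors. Define $U_e\in\mathbb R^K$ by
$$U_{e,k}=\frac1{\sqrt{n_k}(1-\rho_{e,k}^2)}\sum_{h=1}^{n_k}\Big[\varepsilon^{(k)}_{hi}\varepsilon^{(k)}_{hj}+\frac{\rho_{e,k}}2\{(\varepsilon^{(k)}_{hi})^2+(\varepsilon^{(k)}_{hj})^2\}\Big].$$
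Under (C1) and (C3), the expansion gives
$$\max_{e,k}\Big|\frac{\sqrt{n_k}(T^{(k)}_e-\rho_{e,k})}{1-\rho_{e,k}^2}-U_{e,k}\Big|=o_{\mathsf P}(L^{-1/2}).\tag{3.1}$$
Under (C3′) the error is $o_{\mathsf P}(L^{-1})$.

Let $(g_e)$ be the centered Gaussian field with the covariance of $(U_e)$. Each $g_e$ is $N(0,I_K)$. For $e=\{i,j\}$ and $f=\{i',j'\}$ in $\mathcal H_0$, the cross-covariance of $g_e$ and $g_f$ is diagonal, with entries
$$R^{(k)}_{ii'}R^{(k)}_{jj'}+R^{(k)}_{ij'}R^{(k)}_{ji'}.\tag{3.2}$$
Our main estimate concerns this field.

**Proposition 3.1.** *Assume (C1) and (C2$_\xi$). Let $u>0$ satisfy $u\rho(2-\rho)\le1$ and $\xi<1-u\rho^2$. For $s\in\{1,2\}$ put $N=\#\{e\in\mathcal H_0:\|g_e\|_{(s)}\ge t\}$ and $\mu=\mathsf EN$. Uniformly in $0\le t\le2\sqrt{uL}$ and $0<\epsilon\le1$,*
$$\mathsf P(|N/\mu-1|\ge\epsilon)\le C\epsilon^{-2}\{\mu^{-1}+(1+t^2)\delta_p\}.$$

### 3.1. The boundary for FDP convergence

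**Theorem 3.1.** *Fix $s\in\{1,2\}$ and $\theta\in[0,2)$. Assume (C1), (C2$_\xi$), (C3) and (S$_\theta$), with $\xi<\xi^*(\rho,\theta)$. Then $\mathsf P(\mathrm{FDP}_s\le\alpha_s+\epsilon)\to1$ for every $\epsilon>0$. If (C3′) holds, then $\mathrm{FDP}_s\to\alpha_s$ in probability and in mean.*

**Theorem 3.2.** *Fix $K\ge2$, $s\in\{1,2\}$, $\rho\in(0,1)$, $\theta\in[0,2)$ and $\xi\in[\xi^*(\rho,\theta),1)$. Take any sample sizes allowed by (C1). There are models satisfying (C1), (C2$_\xi$) and (S$_\theta$) such that, for all initial estimators satisfying (C3) or (C3′), $\mathrm{FDP}_s$ does not converge in probability to $\alpha_s$. If $\xi>\xi^*(\rho,\theta)$, then in these models*
$$\mathsf P(\epsilon\le\mathrm{FDP}_s\le1-\epsilon)\to0\quad\text{for every }\epsilon>0.$$

The failure is not caused by estimation error. It occurs even if the true regression coefficients are supplied.

These models also show why a variance bound is insufficient. Take $\theta=0$ and build the model of Section 5.3 with any $\xi$. It has order $p^{2+2\xi}$ pairs of statistics with correlation about $\rho^2$. At $t^2\sim4L$, each such pair exceeds $t$ jointly with probability $p^{-4/(1+\rho^2)+o(1)}$. Thus $\operatorname{Var}(N/\mu)$ grows polynomially when $\xi>(1-\rho^2)/(1+\rho^2)$, a range that overlaps that of Theorem 3.1.

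### 3.2. General Gaussian vectors

**Theorem 3.3.** *Let $Z\sim N(0,R)$ in $\mathbb R^p$, with $R_{ii}=1$ and $|R_{ij}|\le\rho$ for $i\ne j$, where $\rho\in(0,1)$ is fixed. Suppose that, for some $\delta_p=o(1/L)$, each row of $R$ has $O(p^\xi)$ entries of absolute value at least $\delta_p$. Let $p\{1-\Phi(t)\}\to\lambda\in(0,\infty)$. If $\xi<1-\rho$, then $\#\{i:Z_i\ge t\}$ converges in law to Poisson$(\lambda)$. For $\xi=1-\rho$ the conclusion can fail.*

In particular, for $\xi<1-\rho$ the maximum of $Z$ has the same Gumbel limit as under independence.

## 4. Discussion

Theorem 3.2 rules out convergence of the FDP to its nominal level. It does not show that the one-sided bound fails, and it does not identify the limit of the false discovery rate. We leave both questions open for $\xi^*\le\xi<1$.

The boundary concerns precision matrices with large eigenvalues, which (C1) allows. If the eigenvalues are bounded above and below, each node has only boundedly many partial correlations of constant size, and the example cannot occur. As in Liu's theorems, (C3) is a separate assumption on the initial estimators. Verifying it for a particular estimator restricts the degrees relative to $n$.

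## 5. Proof

Put $\bar R_{ij}=\max_k|R^{(k)}_{ij}|$. Nodes $i,j$ are *neighbours* if $\bar R_{ij}\ge\delta_p$. They are *linked* if $\bar R_{ij}\ge\eta$, for a small constant $\eta>0$ chosen below. Both relations include $i=j$. Each node has at most $\Delta=O(p^\xi)$ neighbours. The four lemmas used below are stated and proved in Section 5.5.

### 5.1. Proof of Theorem 3.1

Bernstein's inequality gives $\max_e|U_e|=O_{\mathsf P}(\sqrt L)$. By (3.1), $\max|\hat\rho_{e,k}-\rho_{e,k}|=O_{\mathsf P}(\sqrt{L/n})$. Hence, uniformly over the nulls of step $s$,
$$T_{e,s}=\|U_e\|_{(s)}+o_{\mathsf P}(L^{-1/2}),\tag{5.1}$$
with error $o_{\mathsf P}(L^{-1})$ under (C3′).

*Null counts.* Let $V^0_s(x)$ count all nulls of step $s$ with $\mathsf p_{e,s}\le x$, whether or not they lie in $\mathcal I_s$. Put $\mu_0=m/\log m$. We claim that
$$\sup_{\mu_0/q\le x\le1}|V_s^0(x)/(qx)-1|\to0\quad\text{in probability}.\tag{5.2}$$
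Since $\xi<\xi^*$ and $\rho(2-\rho)<1$, some $u>1-\theta/2$ satisfies the conditions of Proposition 3.1. By Lemma 5.3(a), its range of $t$ covers the thresholds in (5.2).

By monotonicity, it suffices to obtain relative error $O(\epsilon)$ at the $O(L)$ points $x_j=(1+\epsilon)^j\mu_0/q\le1$, for each fixed $\epsilon$. A shift of $o(L^{-1/2})$ in a threshold changes $G_s$ by a factor $1+o(1)$, by Lemma 5.3(b). So on the event where (5.1) holds, Lemma 5.4 replaces $T_{e,s}$ by $\|g_e\|_{(s)}$ at a cost of $O(p^{-c})$ per point. For the pairs in $\mathcal H_0$, Proposition 3.1 bounds the total failure probability by
$$C\epsilon^{-2}\sum_j\{(qx_j)^{-1}+L\delta_p\}\to0.$$
The nulls in $\mathcal H_1$ contribute more than $\epsilon qx_j$ with probability $o(1/L)$, by Markov's inequality. This proves (5.2).

We record two variants. On the range $x\ge L^{-2}$, any small $u$ will do, so (5.2) holds there for both steps whenever $\xi<1$. Under (C3′), the same argument with $\epsilon=L^{-5/4}$ gives, for fixed $x\in(0,1)$,
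$$V^0_s(x)/q=x+o_{\mathsf P}(1/L).\tag{5.3}$$

*The effect of selection.* The function $A_s$ is continuous, and $D_s$ is nondecreasing and right-continuous. Therefore
$$|\mathcal I_s|\hat x_s=\alpha_sA_s(\hat x_s)\max(1,D_s(\hat x_s)).\tag{5.4}$$
With (2.1), this gives $\hat x_s\ge c/(qL)$. It also gives $q\hat x_1\le\alpha_1\{1+V_1^0(\hat x_1)+|\mathcal H_1|\}$. By the first variant, there is a deterministic $\bar x=o(1/L)$ with $\bar x\ge L^{-2}$ such that
$$\mathsf P(\hat x_1\le\bar x)\to1,\qquad q-|\mathcal I_2|=o_{\mathsf P}(q/L).\tag{5.5}$$

The first seminorm vanishes on $(\sqrt{n_k})_k$, so $\|g_e\|_{(1)}$ and $\|g_e\|_{(2)}$ are independent. In the Gaussian field, the expected number of pairs whose two p-values are at most $2\bar x$ and $2x_j$ is thus at most $4q\bar xx_j$. Apply Markov's inequality and Lemma 5.4 at each grid point. As $L\bar x\to0$, we obtain (5.2) with $V_s$ in place of $V^0_s$. Under (C3′), (5.3) and (5.5) give $\hat a_s=o_{\mathsf P}(1/L)$, and so $A_s(\hat x_s)\to1$ in probability.

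*Conclusion.* By (3.1), each signal has $T_{e,s}\ge(\tau-o(1))\sqrt L$ with probability tending to one uniformly. Its p-value is then at most $x'=p^{\theta-2-c}$, for a small $c$. A signal of step 2 is a null of step 1, so it lies in $\mathcal I_2$ with probability tending to one, by (5.1) and (5.5). Markov's inequality gives $D_s(x')\ge m/2$ with probability tending to one. Since $A_s(x')\ge c/L$, on this event $\hat x_s\ge x'$ and $D_s(\hat x_s)\ge m/2$.

If $\hat x_s<\mu_0/q$, then $\mathrm{FDP}_s\le2V_s(\mu_0/q)/m=o_{\mathsf P}(1)$. Otherwise (5.2) and (5.4) give
$$\mathrm{FDP}_s=\alpha_sA_s(\hat x_s)(1+o_{\mathsf P}(1)).$$
This proves the one-sided bound. Under (C3′), (5.4) gives $q\hat x_s\ge(\alpha_s/2-o_{\mathsf P}(1))m$. The first case then has vanishing probability, and $\mathrm{FDP}_s\to\alpha_s$. ∎

### 5.2. Proof of Proposition 3.1

Write $G=G_s(t)$, so that $\mu\asymp p^2G$ and $G\ge p^{-2u-o(1)}$. Choose $\zeta,\eta>0$ so small that $r_1=\rho^2+\eta$ satisfies
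$$\xi+3\zeta<1-ur_1,\qquad r_1\le\min(\rho,2\rho^2),\qquad4u\eta<1-\xi.\tag{5.6}$$
Call $e\in\mathcal H_0$ an *exceedance* if $\|g_e\|_{(s)}\ge t$. Two distinct pairs are *linked* if they can be written as $\{i,j\},\{i',j'\}$ with $i,i'$ linked and $j,j'$ linked. Let $S$ count the ordered pairs of linked exceedances. We shall prove
$$\mathsf E\frac S{\mu+N}=O(\mu p^{-c}).\tag{5.7}$$

We first deduce the proposition. By (3.2), the cross-covariance of two unlinked pairs has norm at most $2\eta$. For a given $e$, the norm is at most $2\delta_p$ for all but $2\Delta^2$ pairs $f$. Lemma 5.3(c) and (5.6) give
$$\mu^{-2}\mathsf E(N^2-S)\le\mu^{-1}+G^{-4\delta_p}+Cp^{2\xi-2}G^{-4\eta}\le1+\mu^{-1}+C(1+t^2)\delta_p.$$
Let $H(x)=x^2/(1+x/\Lambda)$, where $\Lambda=p^{c/2}$ and $c$ is from (5.7). Since $1+x/\Lambda\ge(1+x)/\Lambda$,
$$\mathsf EH(N/\mu)\le\mu^{-2}\mathsf E(N^2-S)+O(\Lambda p^{-c}).$$
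Now $H(1)\ge1-1/\Lambda$ and $H''(x)=2(1+x/\Lambda)^{-3}$. For large $p$, the convex function $H$ therefore exceeds its tangent at 1 by at least $\epsilon^2/2$ wherever $|x-1|\ge\epsilon$. As $\mathsf E(N/\mu)=1$, the proposition follows.

It remains to prove (5.7). From now on, pairs of nodes are ordered. For disjoint node sets $I,J$, the *box* with sides $I,J$ is $B=\{(i,j)\in I\times J:\bar R_{ij}=0\}$. For distinct $e=(i,j)$ and $f=(i',j')$ in a box, put
$$\bar C_{ef}=\bar R_{ii'}\bar R_{jj'}+\bar R_{ij'}\bar R_{ji'}.$$
Call $e,f$ *aligned* if $i=i'$ or $j=j'$. Call them *crossed* if $i,j'$ are linked and $j,i'$ are linked. Then
$$\bar C_{ef}\le\begin{cases}\rho&\text{if they are aligned},\\2\rho^2&\text{if they are not aligned},\\r_1&\text{if they are neither aligned nor crossed}.\end{cases}\tag{5.8}$$
A centered Gaussian field $Z$ on $B$ is *$r$-admissible* if it has unit variances and $\operatorname{Cov}(Z_e,Z_f)\le\max(\bar C_{ef},r)$ for $e\ne f$. With $M=p^2$, define
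$$w_e=\exp(tZ_e-t^2/2),\qquad W=\sum_{e\in B}w_e,\qquad\nu_{Z,B}(e,f)=\mathsf E\frac{w_ew_f}{M+W}\quad(e\ne f).\tag{5.9}$$
Regard $\nu_{Z,B}$ as a measure, with total mass $|\nu_{Z,B}|$. It is symmetric and its row sums are at most $\mathsf Ew_e=1$. Each entry increases when other elements are removed from $B$. Set
$$a=p^{\xi+\zeta},\qquad d=p^{2\xi-1+3\zeta},\qquad b=dp^\zeta\le a.$$

**Step 1: aligned pairs.** *If both sides have size at most $2a$ and $Z$ is $\rho$-admissible, the aligned pairs have $\nu_{Z,B}$-mass $O(|B|p^{-c})$.*

A row or column of $B$ has $O(M^{(\xi+\zeta)/2})$ elements, with covariances at most $\rho$. The assumption $u\rho(2-\rho)\le1$ gives
$$(\xi+\zeta)/2<(1-u\rho^2)/2\le1-u\rho.$$
Apply Lemma 5.1(a) with $r=\rho$ to each row and column. Its exceptional set is empty. Summing the bounds proves the claim.

**Step 2: small boxes.** *If both sides have size at most $2b$ and $Z$ is $r_1$-admissible, then $|\nu_{Z,B}|=O(|B|p^{-c})$.*

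Put $r_2=\min(1,2\rho^2)\ge r_1$. We have $|B|=O(M^{2\xi-1+4\zeta})$, and $2\xi-1+4\zeta<1-ur_2$ by (5.6). Apply Lemma 5.1(a) with $r=r_2$. If $r_2\ge\rho$, the exceptional set is empty by (5.8). Otherwise it contains only aligned pairs. The interpolated fields are then $\rho$-admissible, and Step 1 applies.

**Step 3: large boxes.** *Suppose that both sides have size at most $2a$, and that every node of either side has at most $d$ neighbours in the other. If $Z$ is $0$-admissible, then $|\nu_{Z,B}|=O(a^2p^{-c})$.*

Apply Lemma 5.1(a) with $r=r_1$, as (5.6) permits. The exceptional pairs are aligned or crossed, and the interpolated fields are $r_1$-admissible. Step 1 handles the aligned pairs. If $d<1$, there are no crossed pairs.

Let $d\ge1$. If the claim fails, then along a subsequence some $r_1$-admissible field gives the crossed pairs mass at least $a^2p^{-o(1)}$. Denote this restricted measure by $\nu$. The matrix
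$$P(i,j')=(2a)^{-1}\sum_{j,i'}\nu((i,j),(i',j'))$$
on $I\times J$ is supported on linked nodes and has row and column sums at most one. Lemma 5.2 gives $I_1\subset I$ and $J_1\subset J$, of size at most $b$, such that $\nu\{i\in I_1,j'\in J_1\}\ge abp^{-o(1)}$.

The same lemma applies to the matrix
$$P(j,i')=b^{-1}\sum_{i\in I_1,\,j'\in J_1}\nu((i,j),(i',j'))$$
on $J\times I$. It gives $J_2$ and $I_2$, of size at most $b$, such that
$$\nu\{i\in I_1,\ j\in J_2,\ i'\in I_2,\ j'\in J_1\}\ge b^2p^{-o(1)}.$$
All these pairs lie in the box with sides $I_1\cup I_2$ and $J_1\cup J_2$. This contradicts Step 2.

**Step 4: the whole field.** Consider distinct ordered pairs $e=(i,j)$ and $f=(i',j')$ from $\mathcal H_0$, with $i,i'$ linked and $j,j'$ linked. Put
$$\pi(e,f)=\frac1{2G}\,\mathsf E\frac{I\{e\text{ and }f\text{ are exceedances}\}}{\mu+N},$$
and let $\pi$ vanish elsewhere. It is symmetric with row sums at most one. The left side of (5.7) is at most $2G|\pi|$. So if (5.7) fails, then $|\pi|\ge p^{2-o(1)}$ along a subsequence.

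Apply Lemma 5.2 to $P(i,i')=p^{-1}\sum_{j,j'}\pi$, and let $I$ be the union of the two sets obtained. Then $|I|\le2a$ and $\pi\{i,i'\in I\}\ge ap^{1-o(1)}$.

Exclude as values of $j,j'$ the nodes of $I$ and all nodes with more than $dp^{-\zeta}$ neighbours in $I$. At most $2a+2a\Delta p^\zeta/d=O(p^{1-\zeta})$ nodes are excluded, so the mass lost is $O(ap^{1-\zeta})$. Apply Lemma 5.2 to $P(j,j')=(2a)^{-1}\sum_{i,i'\in I}\pi$ on the remaining nodes. This gives a set $J$, disjoint from $I$, with $|J|\le2a$ and
$$\pi\{i,i'\in I,\ j,j'\in J\}\ge a^2p^{-o(1)}.$$
At most $2ap^{-\zeta}$ nodes of $I$ have more than $d$ neighbours in $J$. Deleting them loses mass $O(a^2p^{-\zeta})$. We are left with a box $B$ as in Step 3. If $N_B$ counts its exceedances, then
$$G^{-1}\mathsf E\frac{N_B(N_B-1)}{\mu+N_B}\ge\pi(B\times B)\ge a^2p^{-o(1)}.\tag{5.10}$$

Draw independent uniform unit vectors $\vartheta_e\in\mathbb R^K$, and put $Z_e=\langle\vartheta_e,g_e\rangle$. Given these vectors, $Z$ is $0$-admissible by (3.2). Let $N'$ count the exceedances in $B$ with $Z_e\ge(1-1/L)t$. Given $(g_e)$, each exceedance is counted independently with probability at least $cL^{-(K-1)/2}$, because $|g_e|\ge t$. Since $N'\le N_B$, the outer inequality in (5.10) still holds with $N'$ in place of $N_B$.

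Each counted exceedance has $w_e\ge y:=\exp(t^2/2-t^2/L)$. By Lemma 5.3(a), $y=p^{o(1)}/G$ and $M/y=\mu p^{o(1)}$. Lemma 5.1(b) now gives $\mathsf E_\vartheta|\nu_{Z,B}|\ge a^2p^{-o(1)}$. This contradicts Step 3 and proves (5.7). ∎

### 5.3. Proof of Theorem 3.2

Reserve a signal set of $\lceil p^{\theta/2}L\rceil$ nodes. Divide the other nodes into blocks of size $\lfloor p^\xi\rfloor$, leaving any remainder isolated. Write $E(r)=(1-r)I+r\mathbf1\mathbf1'$ and $\rho'=\rho-n^{-1/4}$. The precision matrices are block diagonal, as follows.

| | Each block | Signal set |
|---|---|---|
| $s=1$ | $E(\rho)$ in every graph | $E(n^{-1/4})$ in graph 1, $I$ in the others |
| $s=2$ | $E(\rho)$ in graph 1, $E(\rho')$ in the others | $E(n^{-1/4})$ in every graph |

They have unit diagonal and eigenvalues at least $1-\rho$. For large $p$, conditions (C1), (C2$_\xi$) and (S$_\theta$) hold, with $m\asymp p^\theta L^2$.

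By (3.1), with probability tending to one all signals have $T_{e,s}\ge cn^{1/4}$, and so have p-values below $p^{-3}\le\hat x_s$. For $s=2$, the same argument shows that step 1 rejects every pair inside a block. Statement (5.5) needs only $\xi<1$, and shows that step 1 removes $o_{\mathsf P}(m)$ signals of step 2. In both cases, step $s$ makes $(1+o_{\mathsf P}(1))m$ true rejections.

All but $o(q)$ pairs join two different blocks. Fix two blocks. By (3.2), in graph $k$ the Gaussian statistics joining them have covariance $E(r)\otimes E(r)$ with $r\ge\rho'$. This matrix dominates $\rho'^2\mathbf1\mathbf1'$ in the semidefinite order. Different pairs of blocks are independent. We may therefore write
$$g_e=\rho'Y+\sqrt{1-\rho'^2}\,g'_e,$$
where $Y\sim N(0,I_K)$ is shared by the pair of blocks and is independent of $(g'_e)$. There are $O(p^{2-2\xi})$ such factors. With probability tending to one, all satisfy
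$$|Y|\le y_0:=2\sqrt{(1-\xi)L}+1.$$

Let $x\asymp m/q$ be deterministic, and let $G_s(t)=(1+o(1))x$. Lemma 5.3(a) gives $\rho't=2\sqrt{(1-\xi^*)L}+o(1)$. Given $g_e$, the factor $Y$ is $N(\rho'g_e,(1-\rho'^2)I_K)$. If $e$ is an exceedance, projection on the direction of $g_e$ gives
$$\mathsf P(|Y|\le y_0\mid g_e)\le\Phi\Big(\frac{y_0-\rho't}{\sqrt{1-\rho'^2}}\Big)\to\kappa.$$
Here $\kappa=\Phi((1-\rho^2)^{-1/2})<1$ if $\xi=\xi^*$, and $\kappa=0$ if $\xi>\xi^*$.

Thus the number of null exceedances, restricted to an event of probability tending to one, has mean at most $(\kappa+o(1))qx$. Markov's inequality, (5.1) and Lemma 5.4 give
$$\limsup\mathsf P\{V_s^0(x)\ge hqx\}\le\kappa/h\quad\text{for each fixed }h>0.\tag{5.11}$$

Fix $0<\alpha_-<\alpha_+<1$. On the event $\mathrm{FDP}_s\in[\alpha_-,\alpha_+]$, the count of true rejections and (5.4) imply
$$V_s^0(\hat x_s)\ge\frac{(\alpha_-+o_{\mathsf P}(1))m}{1-\alpha_-},\qquad q\hat x_s\le\frac{(\alpha_s+o_{\mathsf P}(1))m}{1-\alpha_+}.$$
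By (5.11) and the monotonicity of $V_s^0$,
$$\limsup\mathsf P(\alpha_-\le\mathrm{FDP}_s\le\alpha_+)\le\kappa\,\frac{\alpha_s(1-\alpha_-)}{\alpha_-(1-\alpha_+)}.$$
For a short interval around $\alpha_s$, the right side is less than one. If $\xi>\xi^*$, it is zero for every such $\alpha_-,\alpha_+$. ∎

### 5.4. Proof of Theorem 3.3

Define neighbours and links from $R$. Put $G=1-\Phi(t)$ and $\mu=pG$. Let $N$ count the exceedances and $S$ the ordered pairs of distinct linked exceedances. Choose $\zeta,\eta$ with $\xi+\zeta<1-\rho$ and $2\eta<1-\xi$.

We claim that $\mathsf E\{S/(\mu+N)\}\to0$. Otherwise, apply Lemma 5.2 along a subsequence to the matrix
$$P(i,j)=G^{-1}\mathsf E\frac{I\{Z_i\ge t,\ Z_j\ge t\}}{\mu+N}$$
on distinct linked nodes. It gives a set $B$ of size at most $2p^{\xi+\zeta}$ with $P(B\times B)\ge p^{\xi+\zeta-o(1)}$. Lemma 5.1(b), with $M=p$ and $y=\exp(t^2/2)$, yields $|\nu_{Z,B}|\ge p^{\xi+\zeta-o(1)}$. This contradicts Lemma 5.1(a) with $u=1$ and $r=\rho$.

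Lemma 5.3(c) gives $\mathsf E\{N(N-1)-S\}=O(1)$. Let $N^*\le\min(S,N)$ count the exceedances linked to another exceedance. For fixed $\Lambda\ge2$, separating the cases $N\le\Lambda$ and $N>\Lambda$ gives
$$N^*\le C\Lambda\frac S{\mu+N}+\frac C\Lambda\{N(N-1)-S\}.$$
Hence $\mathsf EN^*\to0$.

Let $Z_i^*$ be an independent standard normal conditioned to exceed $t$. The vector $Z^{(i)}=Z+(Z_i^*-Z_i)R_{\cdot i}$ has the law of $Z$ given $Z_i\ge t$. Let $N^{(i)}$ count its exceedances. Solutions of the Stein–Chen equation are bounded (Barbour, Holst and Janson 1992), so
$$d_{\rm TV}(N,\text{Poisson}(\mu))\le CG\sum_i\mathsf P(N^{(i)}\ne N+1).$$
The event $N^{(i)}\ne N+1$ requires one of the following.

1. A neighbour of $i$ exceeds $t$ in $Z$. This has probability at most $\Delta G\to0$.
2. A node $j\ne i$ linked to $i$ exceeds $t$ in $Z^{(i)}$. Averaged over $i$, this has probability $\mathsf EN^*/\mu\to0$.
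3. An unlinked neighbour exceeds $t$ in $Z^{(i)}$. This has probability at most $\Delta G^{1-2\eta}\to0$.
4. A non-neighbour crosses $t$. This has probability at most $\mathsf P(|Z_i^*-Z_i|>2t)+p\,\mathsf P(|Z_1-t|\le2t\delta_p)\to0$.

This proves the Poisson limit.

For $\xi=1-\rho$, take independent equicorrelated blocks of size $\lfloor p^\xi\rfloor$, leaving any remainder independent. Write $Z_i=\sqrt\rho\,Y+\sqrt{1-\rho}\,Y_i$ within a block. With probability tending to one, every block factor $Y$ is at most $\sqrt{2\rho L}+1$. Given $Z_i\ge t$, the factor of $i$ obeys this bound with probability at most $\Phi((1-\rho)^{-1/2})+o(1)$. By Fatou's lemma, every limit law of $N$ has mean strictly below $\lambda$. ∎

### 5.5. Technical lemmas

**Lemma 5.1 (comparison).** *Let $Z$ be a centered Gaussian field on a finite set $B$, with unit variances and covariances $C_{ef}$. For $M\ge1$, define $w_e$, $W$ and $\nu_{Z,B}$ by (5.9).*

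*(a) Fix $u>0$, $r\in[0,1]$ and $\beta<1-ur$. Suppose that $t^2\le2u\log M$ and $|B|=O(M^\beta)$. Let $Z^h$ have unit variances and covariances $hC_{ef}+(1-h)r$. With the exceptional set $\mathcal E=\{(e,f):C_{ef}>r\}$,*
$$|\nu_{Z,B}|\le O(|B|M^{-c})+t^2\sup_{0\le h\le1}\nu_{Z^h,B}(\mathcal E).$$

*(b) If $N'$ of the weights are at least $y>0$, then*
$$\frac{\sum_{e\ne f}w_ew_f}{M+W}\ge\frac{yN'(N'-1)}{M/y+N'}.$$

*Proof.* (a) Put $\psi(x)=\int_0^x\log(1+z/M)\,dz$ and
$$\Psi=\psi(W)-\sum_e\psi(w_e)=\sum_ew_e\int_0^1\log\frac{M+zW}{M+zw_e}\,dz.$$
For $0<\kappa\le1$, the inequalities $\log x\ge1-1/x$ and $\log(1+x)\le x^\kappa/\kappa$ give
$$\frac{\sum_{e\ne f}w_ew_f}{2(M+W)}\le\Psi\le\frac1{\kappa M^\kappa}\sum_ew_e(W-w_e)^\kappa.\tag{5.12}$$
For $e\ne f$, the mixed derivative of $\Psi$ in $Z_e,Z_f$ is $t^2w_ew_f/(M+W)$. Gaussian integration by parts yields
$$\frac d{dh}\mathsf E\Psi(Z^h)=\frac{t^2}2\sum_{e\ne f}(C_{ef}-r)\,\nu_{Z^h,B}(e,f)\le\frac{t^2}2\nu_{Z^h,B}(\mathcal E).$$
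At $h=0$ the field is equicorrelated. Then $w_e=vv_e$, where $v$ and the $v_e$ are independent with mean one, and $\mathsf Ev^{1+\kappa}=\exp\{\kappa(1+\kappa)rt^2/2\}$. By (5.12) and Jensen's inequality,
$$\mathsf E\Psi(Z^0)\le\kappa^{-1}|B|\,(|B|/M)^\kappa M^{\kappa(1+\kappa)ur}.$$
For small $\kappa$ this is $O(|B|M^{-c})$. Integrate over $h$ and use the lower bound in (5.12).

(b) The left side is nondecreasing in each weight $w_e$, because its numerator is at most $W^2-w_e^2\le2W(W-w_e)$. Lower the $N'$ weights to $y$ and the others to zero. ∎

**Lemma 5.2 (localization).** *Fix $\zeta,\eta>0$, and suppose $\delta_p\le1/L$. Let $\mathcal U,\mathcal U'$ be node sets of size at most $2a_0$. Suppose that every node of either set has at most $d_0$ neighbours in the other, where $d_0\ge1$ and $d_0p^{\zeta/2}\le a_1\le a_0\le p$. Let $P$ be a nonnegative matrix on $\mathcal U\times\mathcal U'$, supported on linked nodes, with row and column sums at most one.*

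*If $P$ has total mass at least $a_0p^{-o(1)}$, then there are $\mathcal V\subset\mathcal U$ and $\mathcal V'\subset\mathcal U'$, of size at most $a_1$, with $P(\mathcal V\times\mathcal V')\ge a_1p^{-o(1)}$.*

*Proof.* Suppose not. Along a subsequence, all such products have mass at most $\phi^2a_1$, where $\phi=p^{-c}$. Regard $P$ as a weighted bipartite graph on the disjoint union of $\mathcal U$ and $\mathcal U'$. Write $P[T]$ for the total edge weight inside a vertex set $T$.

Choose a maximal $T_0$ with $|T_0|\le a_1$ and $P[T_0]\ge\phi|T_0|$. Then $|T_0|\le\phi a_1$, so deleting $T_0$ loses mass at most $\phi a_0$. Continue to write $P$ for the remaining matrix, and let $\tilde P$ be the symmetric adjacency matrix of its graph.

By maximality, every remaining nonempty $T$ with $|T|\le a_1/2$ has $P[T]<\phi|T|$. It therefore contains a vertex of degree less than $2\phi$ within $T$. Removing such vertices one at a time, as in Hayes (2006), writes $\tilde P_{TT}=F+F'$ with $F\ge0$. Here $F$ has row sums at most $2\phi$ and column sums at most one. Hence $\|\tilde P_{TT}\|_{\rm op}\le3\sqrt\phi$.

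Let $f\ge0$ be a vector with sum at most one. The set $T$ on which $f$ or $\tilde Pf$ exceeds $4/a_1$ has size at most $a_1/2$. Outside $T$, both vectors have Euclidean norm at most $2/\sqrt{a_1}$. Since $\|\tilde P\|_{\rm op}\le1$,
$$|\tilde Pf|\le3\sqrt\phi\,|f|+4/\sqrt{a_1}.$$
Iterate this from a coordinate vector. For a constant $\ell$ depending on $c$, every column of $\tilde P^\ell$ has norm at most $9/\sqrt{a_1}$. Thus $\operatorname{tr}\tilde P^{2\ell}\le Ca_0/a_1$, and $P$ has at most $C\lambda^{-2\ell}a_0/a_1$ singular values above any $\lambda>0$.

Take an even integer $h\sim L/\sqrt{\log L}$ and put $Q_{ij}=\sum_k(R^{(k)}_{ij})^h$. By the Schur product theorem, $Q$ is a Gram matrix with diagonal $K$. Its block on $\mathcal U\times\mathcal U'$ therefore has nuclear norm at most $2Ka_0$. Bounding row and column sums shows that this block has operator norm at most $K(d_0+p\delta_p^h)\le2Kd_0$. Splitting the singular values of $P$ at $\lambda$ gives
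$$\sum_{i,j}P_{ij}Q_{ij}\le Ca_0(\lambda+\lambda^{-2\ell}d_0/a_1).$$
For $\lambda=p^{-\zeta/(8\ell)}$, the right side is $O(a_0p^{-c'})$ with $c'>0$. On linked nodes, however, $Q_{ij}\ge\eta^h=p^{-o(1)}$. The left side is thus at least $a_0p^{-o(1)}$, a contradiction. ∎

**Lemma 5.3 (Gaussian tails).** *For $s=1,2$ and $t>0$:*

*(a) $\log G_s(t)=-t^2/2+O(\log(2+t))$.*

*(b) $-G_s'(t)\le C(1+t)G_s(t)$.*

*(c) Let $g,g'$ be jointly Gaussian standard vectors whose cross-covariance has norm at most $r$. For every Borel set $\mathcal S$, $\mathsf P(g\in\mathcal S,g'\in\mathcal S)\le\mathsf P(g\in\mathcal S)^{2-2r}$.*

*Proof.* Some unit vector $v$ satisfies $|\langle v,z\rangle|\le\|z\|_{(s)}\le|z|$ for all $z$, which gives (a). Rescaling the Gaussian integral gives
$$-tG_s'(t)=\mathsf E[|g|^2-K;\ \|g\|_{(s)}\ge t]=\mathsf E[K-|g|^2;\ \|g\|_{(s)}<t].$$
The last expression is at most $Kt$, proving (b) for $t\le1$. Jensen's inequality for $\exp(|g|^2/4)$ bounds the middle expression by $4G_s(t)\log(2^{K/2}/G_s(t))$, proving (b) for $t\ge1$. Part (c) follows from the hypercontractive inequality $\mathsf Ef(g)f(g')\le\|f\|_{L^{1+r}}^2$ of Nelson (1973). ∎

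**Lemma 5.4 (Gaussian replacement).** *Assume (C1). Let $\mathcal E$ be a set of pairs, $\mathcal S\subset\mathbb R^K$ a Borel set, $\mathcal S^+$ its $L^{-3}$-neighbourhood, and $y\ge1$. Uniformly in these choices,*
$$\mathsf P(\#\{e\in\mathcal E:U_e\in\mathcal S\}\ge y)\le\mathsf P(\#\{e\in\mathcal E:g_e\in\mathcal S^+\}\ge(1-L^{-3})y)+O(p^{-c}).$$
*The same holds with $U$ and $g$ interchanged.*

*Proof.* We use smoothing in the manner of Chernozhukov, Chetverikov and Kato (2013). Choose a smooth $\chi:\mathbb R^K\to[0,1]$ that equals one on $\mathcal S$, vanishes outside $\mathcal S^+$, and has derivatives $O(L^9)$ up to order three. Put $f=\chi^{\lceil L\rceil+3}$. Separating the cases $\chi\ge\mathrm e^{-3}$ and $\chi<\mathrm e^{-3}$ gives $\chi^{\lceil L\rceil}\le\mathrm e^9f+p^{-3}$. So the first three derivatives of $f$ are bounded by $L^C(f+p^{-3})$.

Let $\omega$ increase smoothly from zero at $1-L^{-3}$ to one at $1$, with derivatives $O(L^9)$ up to order three. Set
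$$F(z)=\omega\Big(y^{-1}\sum_{e\in\mathcal E}f(z_e)\Big).$$
This function lies between the indicators of the two counting events. Its derivatives vanish unless $\sum_ef(z_e)\le y$. Hence the absolute values of all its third partial derivatives sum to at most $L^C$.

The vector $U$ is $n^{-1/2}$ times a sum of $n$ independent centered vectors with uniformly subexponential coordinates. Their maximum norms have third moments $O(L^3)$. Replace the summands one at a time by Gaussian vectors with the same covariance. Taylor's formula gives $|\mathsf EF(U)-\mathsf EF(g)|\le L^Cn^{-1/2}=O(p^{-c})$. ∎

## References

Arora, S., Barak, B. and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *J. ACM* 62, Article 42.

Barbour, A. D., Holst, L. and Janson, S. (1992). *Poisson Approximation.* Oxford University Press.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35, 502–516.

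Cai, T. T. and Liu, W. (2016). Large-scale multiple testing of correlations. *J. Amer. Statist. Assoc.* 111, 229–240.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

Clarke, S. and Hall, P. (2009). Robustness of multiple testing procedures against dependence. *Ann. Statist.* 37, 332–358.

Delattre, S. and Roquain, E. (2011). On the false discovery proportion convergence under Gaussian equi-correlation. *Statist. Probab. Lett.* 81, 111–115.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46, 401–407.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *J. Amer. Statist. Assoc.* 102, 93–103.

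Hayes, T. P. (2006). A simple condition implying rapid mixing of single-site dynamics on spin systems. *Proc. FOCS*, 39–46.

Heiny, J., Jiang, T., Pham, T. and Qi, Y. (2026). Maximum of sparsely equicorrelated Gaussian fields and applications. Preprint.

Isaev, M., Rodionov, I., Zhang, R.-R. and Zhukovskii, M. (2024). Extremal independence in discrete random systems. *Ann. Inst. Henri Poincaré Probab. Stat.* 60.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* 41, 2948–2978.

Liu, W. (2017). Structural similarity and difference testing on multiple sparse Gaussian graphical models. *Ann. Statist.* 45, 2680–2707.

Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale t-tests with false discovery rate control. *Ann. Statist.* 42, 2003–2025.

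Majumdar, S. and Michailidis, G. (2022). Joint estimation and inference for data integration problems based on multiple multi-layered Gaussian graphical models. *J. Mach. Learn. Res.* 23.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12, 211–227.

Shang, Z. and Guo, W. (2026). A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 463–501.
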